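# Polya Trees and Missing Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Polya tree prior stays conjugate when the last digits of an observation are censored, and with complete data it is consistent throughout its support. We show that consistency does not survive the loss of the first digit. Let that digit be hidden, completely at random, with probability $\rho\in(0,1)$. Then every two-color Polya tree prior with full support is inconsistent at some distribution. If the urns below the root are symmetric and depend only on the level, this distribution can be taken to be continuous. For a certain tree with staggered urn sizes it cannot. The tree with one ball of each color in every urn fails, for every $\rho$, at a positive density with two steps. When the first digit is always 0 and the others are independent and fair, this tree passes from consistency to inconsistency at a critical value of $\rho$ between $1/2$ and $3/5$.

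*Mathematics Subject Classification.* Primary 62G20. Secondary 62F15, 62D10, 60G57.

## 1. Introduction

Suppose that numbers are sampled from an unknown distribution on $[0,1]$ and recorded in binary notation. Call the first digit of a number its *label*. Each label is hidden with probability $\rho<1$, independently of everything else, and the remaining digits can always be read. We wish to estimate the probability $p$ of the label 1. The same problem arises when a marker is measured on every patient but the diagnosis is verified only for a random subsample. It is an easy problem, since the proportion of ones among the visible labels converges to $p$.

Mauldin, Sudderth, and Williams (1990) studied priors generated by trees of Polya urns, one urn being used for each digit. Their Theorem 4.3 says that these priors are conjugate even if observations are cut off after finitely many digits. Their Theorem 6.2 says that a tree with full support is consistent at every distribution of digit sequences. So a Bayesian who uses such a tree, and throws away the records with hidden labels, will learn $p$. This paper is about the Bayesian who keeps them. All of our trees have two colors and full support.

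Consider first the *reference tree*, which has one ball of each color in every urn and is suggested as a vague prior at the end of their paper. Let the true density be $2(1-p)$ on $[0,1/2)$ and $2p$ on $[1/2,1]$. For every $\rho\in(0,1)$ and all sufficiently small $p>0$, the Bayes estimate of $p$ has an upward bias which does not vanish in the limit (Theorem 4.1). At $p=0$ there is a phase transition (Theorem 4.2). If $\rho<1/2$, the posterior is consistent. If $\rho>3/5$, it becomes certain that a positive fraction of the population carries a label which has never been seen.

No choice of urns removes the difficulty. The trees in common use have $a_m$ balls of each color in every urn at level $m$. Whatever the sequence $a_m$ and however small $\rho>0$ is, such a tree is inconsistent at some continuous distribution (Theorem 6.1). For an arbitrary tree there is a distribution of the later digits, possibly a point mass, under which at most one value of $p\in(0,1)$ is learned when sufficiently many digits are read (Theorem 6.2). Atoms have to be allowed here, because there is a Polya tree which is consistent at every continuous distribution for every $\rho$ (Theorem 7.1).

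The closest earlier result is an example of Pruitt (1988), simplified by Ghosh, Hjort, Messan, and Ramamoorthi (2006), in which the prior of Ferguson (1973) is inconsistent for censored bivariate survival times. Under that prior, distinct observations carry no information about one another's missing parts, so these are filled in from the prior mean. Lemma 5.3 below extends this mechanism. It does not cover the usual Polya trees on continuous distributions, which do learn from neighboring observations, and Polya trees have been used for imputation by Paddock (2002). Unlabeled data are known to be harmful in misspecified parametric models (Cozman, Cohen, and Cirelo (2003)), whereas our priors have full support. The examples of Diaconis and Freedman (1986) and Linero (2026) add a location parameter or a hyperprior, and nothing is added here. The positive results for missing data of Chérief-Abdellatif and Näf (2026) assume that the prior charges Kullback–Leibler neighborhoods of the truth. The consistency theorem for Polya trees with complete data needs no such assumption.

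Section 2 describes the posterior. Sections 3 and 4 are devoted to the reference tree. Section 5 sets up a construction which is applied to general trees in section 6. The staggered tree is in section 7, and section 8 contains some remarks.

## 2. Hidden labels and completions

Let $E=\{0,1\}$. For a finite word $w\in E^*$, let $|w|$ be its length and let $[w]$ be the set of infinite sequences beginning with $w$. A *tree* $u$ assigns to each word $w$ an urn $u(w)=(u(w)_0,u(w)_1)$ with positive real entries. Under the prior $Q_u$, the ratios $\Theta[w1]/\Theta[w]$ of the random measure $\Theta$ are independent beta variables with parameters $u(w)_1,u(w)_0$.

The observations $(L_i,Z_i)$ are independent with distribution $\lambda$. Here $L_i$ is the first digit and $Z_i$ is the sequence of the remaining digits. Each $L_i$ is independently hidden with probability $\rho\in(0,1)$. We write $\lambda_{p,\xi}$ for the distribution under which $L_i$ and $Z_i$ are independent, $P[L_i=1]=p$, and $Z_i$ has distribution $\xi$.

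Suppose that the first $d$ digits of $Z_1,\dots,Z_n$ are read. A *completion* is a vector $\sigma\in E^n$ which agrees with the visible labels. Let $N(w)$ be the number of $i$ such that $(\sigma_i,Z_i)\in[w]$. The probability that the urn scheme produces the completed data, in any prescribed order, is

$$W(\sigma)=\prod_{|w|\le d}\frac{u(w)_0^{(N(w0))}\,u(w)_1^{(N(w1))}}{(u(w)_0+u(w)_1)^{(N(w))}},\tag{2.1}$$

where $a^{(j)}=a(a+1)\cdots(a+j-1)$. By Bayes' formula, the posterior $\Pi_{n,d}$ chooses a completion with probability proportional to $W(\sigma)$. It then adds $N(wi)$ balls of color $i$ to each urn $u(w)$ with $|w|\le d$, and draws $\Theta$ from the resulting tree.

If the normalized weights converge as $d\to\infty$, the limit defines the *exact posterior* $\Pi_{n,\infty}$. By martingale convergence this happens for almost all data under the prior predictive distribution, and gives a version of the posterior for the full records. Suppose that $u(w)_0=u(w)_1$ for all nonempty $w$. Then the normalized weights stop changing as soon as $d$ digits distinguish $Z_1,\dots,Z_n$. For such trees the exact posterior therefore exists almost surely under every continuous $\lambda$.

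Put $T=\Theta[1]$, $p=\lambda[1]$, and $S=\sum_i\sigma_i$.

**Definition.** Let $d_n\to\infty$, the value $\infty$ being allowed. The posterior is *consistent* at $\lambda$ if $\Pi_{n,d_n}(O)\to1$ in probability for every weak neighborhood $O$ of $\lambda$. It *learns* $p$ if $\Pi_{n,d_n}(|T-p|>\epsilon)\to0$ in probability for every $\epsilon>0$.

A consistent posterior learns $p$. The exact posterior is meant unless a depth is mentioned.

**Lemma 2.1.** For every word $w$ there is a constant $C_w$ such that, for all $d\ge|w|$, all data, and all completions,
$$E\big(|\Theta[w]-N(w)/n|\ \big|\ \sigma\big)\le C_w/\sqrt n .$$

*Proof:* Write $\Theta[wi]=\Theta[w]Y$. Given $\sigma$, the variable $N(w)Y$ has mean within $u(w)_0+u(w)_1$ of $N(wi)$ and variance at most $n$. Also
$$|\Theta[wi]-N(wi)/n|\le|\Theta[w]-N(w)/n|+|N(w)Y-N(wi)|/n .$$
Induct on $|w|$. □

Thus it is enough to study the random completion. In particular, $p$ is learned if and only if $S/n\to p$ in probability when the data are drawn from $\lambda$ and $\sigma$ is drawn from the posterior.

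## 3. The reference tree

In this section and the next, $u(w)=(1,1)$ for all $w$ and $\xi$ is fair coin tossing. Identify $\sigma$ with the set $\{i:\sigma_i=1\}$. Let $n_w$ be the number of $Z_i$ in $[w]$, let $s_w$ be the number of these with $i\in\sigma$, and let $r_w=n_w-s_w$.

In (2.1) the root contributes $S!(n-S)!/(n+1)!$, the urn at $1w$ contributes $s_{w0}!\,s_{w1}!/(s_w+1)!$, and the urn at $0w$ contributes $r_{w0}!\,r_{w1}!/(r_w+1)!$. The factorials telescope. So the exact posterior probability of a completion is proportional to

$$K(\sigma)=\prod_{w\in E^*}\frac{n_w+1}{(s_w+1)(r_w+1)} .\tag{3.1}$$

Every factor is at most 1, and it equals 1 unless both labels occur in $[w]$. Let $K_v$ be the same product over the words which begin with $v$. For $i\notin\sigma$,

$$\frac{K(\sigma\cup\{i\})}{K(\sigma)}=\prod_{w:\,Z_i\in[w]}\frac{s_w+1}{s_w+2}\cdot\frac{r_w+1}{r_w}.\tag{3.2}$$

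Let $V_n(s)$ be the expected sum of $K(\sigma)$ over all subsets of $\{1,\dots,n\}$ of size $s$. It is zero unless $0\le s\le n$. Conditioning on $n_0$ gives

$$V_n(s)=\frac{n+1}{(s+1)(n-s+1)}\sum_{j=0}^n\binom nj2^{-n}\sum_{t=0}^sV_j(t)V_{n-j}(s-t).\tag{3.3}$$

For $n\ge2$, the quantity $V_n(s)$ occurs on the right with a coefficient less than 1. Hence a bound for $V_n(s)$ follows by induction on $n$ if the proposed bound satisfies (3.3) with the appropriate inequality.

**Lemma 3.1.** $V_n(1)\ge\frac53\cdot\frac n{n+1}$.

*Proof:* For $s=1$, (3.3) reads $V_n(1)=(1+1/n)EV_H(1)$, where $H$ is binomial $(n,1/2)$. Put $b_0=0$ and
$$b_n=\frac53\cdot\frac n{n+1}+\frac1{(n+1)(n+2)},\qquad n\ge1 .$$
Then $b_1=1=V_1(1)$. From
$$E\frac1{H+1}=\frac{2-2^{-n}}{n+1},\qquad E\frac1{(H+1)(H+2)}=\frac{4-(n+3)2^{-n}}{(n+1)(n+2)}$$
we get
$$\Big(1+\frac1n\Big)Eb_H-b_n=\frac{2^{n+2}(2n+1)-(n+1)(3n^2+5n+4)}{3\cdot2^{n+1}n(n+1)(n+2)} .$$
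The numerator is $80-78$ for $n=2$ and $224-184$ for $n=3$. Thereafter its first term more than doubles at each step and its second term does not. So $V_n(1)\ge b_n$ for all $n$. □

**Lemma 3.2.** $V_n(s)\le2^s$.

*Proof:* Write $r=n-s$. We prove the stronger bound $V_n(s)\le2^s(r+1)/(n+1)$ for $0\le s\le n$. It holds for $s=0$. Since $V_n(s)=V_n(r)$ and $2^s/(s+1)$ is nondecreasing, we may assume $1\le s\le r$.

Put $q=r+2$ and $f(x)=\max\{x(q-x),0\}$. Substitute the bound into the right side of (3.3) and use
$$\binom nj\frac1{(j+1)(n-j+1)}=\binom{n+2}{j+1}\frac1{(n+1)(n+2)} .$$
The result is
$$\frac{4\cdot2^s}{(r+1)(n+2)}\,Ef(H+D).$$
Here $H$ is binomial $(q,1/2)$, and $D$ is a binomial $(s,1/2)$ variable minus a uniform variable on $\{0,\dots,s\}$, all three variables being independent. Because $r+1-s\le(r+1)^2/(n+1)$, it suffices to show that

$$4Ef(H+D)\le(r+1)(r+2)-s.\tag{3.4}$$

The function $g(j)=Ef(H+j)$ is even, and $4g(0)=(r+1)(r+2)$. We claim that

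$$g(0)-g(j)\ge j-\tfrac12,\qquad1\le j\le r.\tag{3.5}$$

At the endpoints, $g(0)-g(1)=1-(q+1)2^{-q}\ge1/2$, and $g(r)=2^{-q}(2r+q(q-1))\le1$ gives $g(0)-g(r)\ge r-1/2$. Let $\delta_j=g(j-1)-g(j)$. Taking second differences of $f$, we find
$$\delta_{j+1}-\delta_j=2P[H>j]-(q-1)P[H=j],\qquad j\ge1.$$
The ratio $P[H>j]/P[H=j]$ decreases, so the sequence $\delta_j$ is unimodal. If $r\ge2$, then $\delta_2=3-(q^2+2q+3)2^{-q}\ge1$. Hence $g(0)-g(j)-j$ is unimodal on $1\le j\le r$ and takes its minimum at an endpoint. This proves (3.5).

Finally, $|D|\le r$, $P[D\ne0]=s/(s+1)$, and $E|D|=s(s+3)/(4s+4)$. So (3.5) gives
$$g(0)-Eg(D)\ge E|D|-\tfrac12P[D\ne0]=s/4,$$
which is (3.4). □

Fix $\theta>0$ and a positive integer $t$. Call a word $v$ *$(\theta,t)$-good* if every set $\sigma$ of at most $t$ observations in $[v]$ satisfies

$$\sum_i\frac{K_v(\sigma\cup\{i\})}{K_v(\sigma)}\ge\theta\,(|\sigma|+1),\tag{3.6}$$

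where the sum is over those $i\notin\sigma$ for which $Z_i\in[v]$ and the label is hidden. This property does not involve the values of the labels.

**Lemma 3.3.** If $\theta<5\rho/3$, then the probability that $v$ is $(\theta,t)$-good, given $n_v=n$, tends to 1 as $n\to\infty$.

*Proof:* This probability does not depend on $v$, so consider the empty word. For any word $w$, let $Y_w$ be the sum of $K_w(\{i\})$ over the observations in $[w]$ with hidden labels. Then
$$0\le Y_w\le n_w,\qquad E(Y_w\mid n_w)=\rho V_{n_w}(1),\qquad Y_w\ge(Y_{w0}+Y_{w1})/2 .$$
Choose $m$ with $2^m$ of order $n^{3/4}$. Then $Y_\emptyset\ge2^{-m}\sum_{|w|=m}Y_w$, and the terms are independent given the counts at depth $m$. The conditional variance of this average is at most $4^{-m}\sum n_w^2$, which has expectation $O(n^{-1/4})$. By Lemma 3.1 and the bound $E(n_w+1)^{-1}\le2^m/n$, its conditional mean is at least $5\rho/3-o_P(1)$. So $Y_\emptyset\ge5\rho/3-o_P(1)$. Applying this in each cylinder of a fixed depth $l$, we obtain

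$$\min_{|v|=l}Y_v\ge5\rho/3-o_P(1).\tag{3.7}$$

Now let $|\sigma|\le t$, and define a probability measure $\mu$ by $\mu[wi]/\mu[w]=(s_{wi}+1)/(s_w+2)$. If $|v|=l$ and $s_v=0$, then the product of $(s_w+1)/(s_w+2)$ over the proper prefixes $w$ of $v$ equals $(|\sigma|+1)\mu[v]$. By (3.2), the observations in $[v]$ contribute at least $(|\sigma|+1)\mu[v]Y_v$ to the sum in (3.6). The words of length $l$ with $s_v>0$ have total $\mu$-mass at most $t((t+1)/(t+2))^l$, whatever $\sigma$ is. Take $l$ large and use (3.7). □

## 4. Rare labels and absent labels

The Bayes estimate of $p$ under the reference tree is
$$\hat p_n=\frac{E(S\mid\text{data})+1}{n+2}.$$
The distributions in this section have bounded densities, and the prior predictive distribution of the sample is equivalent to Lebesgue measure. So the results do not depend on the version of the posterior.

**Theorem 4.1.** Let $0<\rho<1$ and $0<\theta<\min\{1,5\rho/3\}$. There is a $p_0>0$ such that, under $\lambda_{p,\xi}$ with $0<p<p_0$ and $\xi$ fair coin tossing, the reference tree has
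$$\liminf_nE\hat p_n\ge\frac{1-\rho}{1-\theta}\,p .$$

Since $\theta$ can exceed $\rho$, the posterior is inconsistent for all small $p>0$. If $\rho\ge3/5$, the factor multiplying $p$ can be made arbitrarily large.

*Proof:* Choose $\theta<\theta_1<\theta_2<\min\{1,5\rho/3\}$ and $\epsilon>0$. Let $A_w$ be the number of observations in $[w]$ with a visible label 1. For a constant $\nu_0\ge1$ and $n$ large, choose $m$ so that $\nu=2^{-m}n(1-\rho)p$ lies in $[\nu_0,2\nu_0)$. Fix a word $v$ of length $m$. We arrange for each of the following three events to have probability at least $1-\epsilon$.

(i) *The product of $(A_w+1)/(A_w+2)$ over the proper prefixes of $v$ is at least $\theta_1/\theta_2$.* The product is at least $1-\sum(A_w+1)^{-1}$, and this sum has expectation at most $1/\nu_0$. So it suffices to take $\nu_0$ large.

(ii) *$A_v\le A^*$,* where $A^*=\lceil2\nu_0/\epsilon\rceil$.

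(iii) *The word $v$ is $(\theta_2,A^*+k)$-good,* where $k$ is chosen as follows. The negative binomial distribution with weights $\binom{A+j}j\theta_1^j$ has mean $(A+1)\theta_1/(1-\theta_1)$. Take $k$ so large that, for every $A\le A^*$, its mean conditional on $j\le k$ is at least $A\theta_1/(1-\theta_1)$. None of these constants depends on $p$, and $n_v$ is binomial with mean at least $\nu_0/p$. So Lemma 3.3 applies once $p$ is small.

Suppose all three events occur. Condition on the completion outside $[v]$, and let $\pi(j)$ be the posterior probability that exactly $j$ hidden labels in $[v]$ are ones. Since $s_w\ge A_w$, the proper prefixes of $v$ contribute at least $\theta_1/\theta_2$ to (3.2). Each set of $j+1$ hidden ones arises in $j+1$ ways by adding an element. Hence (3.6) gives
$$(j+1)\pi(j+1)\ge\theta_1(A_v+j+1)\pi(j),\qquad j<k .$$
Thus the ratio of $\pi(j)$ to the negative binomial weight is nondecreasing on $\{0,\dots,k\}$. It follows that the mean of $\pi$ given $j\le k$, and therefore the mean of $\pi$, is at least $A_v\theta_1/(1-\theta_1)$. So $E(s_v\mid\text{data})\ge A_v/(1-\theta_1)$.

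By the Schwarz inequality, the integral of $A_v$ over the set where one of the events fails is at most $\nu\sqrt{6\epsilon}$. Summing over $v$, we get
$$ES\ge n(1-\rho)p\,\frac{1-\sqrt{6\epsilon}}{1-\theta_1}.$$
Take $\epsilon$ small. □

Here is what happens when the label 1 does not occur at all.

**Theorem 4.2.** Let $u$ be the reference tree and let $\lambda=\lambda_{0,\xi}$, with $\xi$ fair coin tossing.

(a) If $\rho<1/2$, the posterior is consistent and $E\hat p_n=O(1/n)$.

(b) If $\rho>3/5$, there is a $\delta>0$ such that $\Pi_{n,\infty}(T>\delta)\to1$ almost surely.

(c) There is a $\rho_c\in[1/2,3/5]$ such that the posterior is consistent for $\rho<\rho_c$ and inconsistent for $\rho>\rho_c$.

*Proof:* The completions are now the subsets of the hidden indices.

(a) The empty set has weight $K(\emptyset)=1$. So the expected posterior probability that $S=s$ is at most $\rho^sV_n(s)\le(2\rho)^s$. Hence $ES$ is bounded, and Lemma 2.1 gives consistency.

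(b) Choose $1<\theta<5\rho/3$, and then $t$ with $(t/2)\log\theta\ge1+\log(4t+4)$. By Lemma 3.3 there is an $h$ such that a word with $En_v\ge h$ is $(\theta,t)$-good with probability at least $3/4$. Choose $m$ with $h\le n2^{-m}<2h$. Changing one record changes the number of good words of length $m$ by at most 2. By the bounded differences inequality (McDiarmid (1989)), the probability that fewer than half of these words are good is exponentially small in $n$. So, almost surely, at least half are good for all large $n$.

For a good $v$, let $F_j$ be the sum of $K_v(\sigma)$ over the sets $\sigma$ of $j$ hidden indices in $[v]$. By (3.6), $(j+1)F_{j+1}\ge\theta(j+1)F_j$ for $j<t$. Thus $F_t\ge\theta^t$.

Consider the completions with $t$ ones in every good cylinder of depth $m$ and none elsewhere. A word of length $m-i$ then has $s_w+1\le2^i(t+1)$. So the words shorter than $m$ contribute to (3.1) at least
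$$\prod_{i=1}^m\big(2^i(t+1)\big)^{-2^{m-i}}\ge(4t+4)^{-2^m}.$$
The total weight of these completions is therefore at least
$$\big(\theta^{t/2}/(4t+4)\big)^{2^m}\ge e^{n/2h}.$$
For small $\delta$ there are at most $e^{n/4h}$ sets of size at most $2\delta n$, and each has weight at most 1. Hence $\Pi_{n,\infty}(S\le2\delta n)\to0$. Apply Lemma 2.1.

(c) Consistency is equivalent to $ES/n\to0$, so it suffices to show that $ES$ is nondecreasing in $\rho$. The logarithm of each factor in (3.1) is a convex function of $s_w$. Consequently
$$K(\sigma\cup\tau)K(\sigma\cap\tau)\ge K(\sigma)K(\tau).$$
By the inequality of Fortuin, Kasteleyn, and Ginibre (1971), increasing functions of $\sigma$ are then nonnegatively correlated under the posterior. Revealing a label conditions on the decreasing event $\{\sigma_i=0\}$, so it cannot raise the posterior mean of $S$. Couple the hidden sets so that they increase with $\rho$. □

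## 5. Groups, spines, and exits

We return to a general tree $u$. For a path $z=(z_1,z_2,\dots)$, a label $c$, and $m\ge0$, consider the urn $u(cz_1\dots z_m)$. Let $\beta^c_m$ be its total number of balls and let $\alpha^c_m$ be the number of color $z_{m+1}$. Put
$$h^c_m(t)=\frac{\alpha^c_m+t}{\beta^c_m+t}.$$
This is the chance of following $z$ at that urn after $t$ earlier draws have all done so. Differentiation shows that, for $0\le t\le t'\le N$,

$$\log h^c_m(t')-\log h^c_m(t)\ge\frac{(t'-t)(\beta^c_m-\alpha^c_m)}{(\alpha^c_m+N)(\beta^c_m+N)} .\tag{5.1}$$

Consider a group of $N$ observations with $A$ visible ones, $B$ visible zeros, and $U$ hidden labels. If the labels alone were modeled, with a uniform prior, the total number $x$ of ones would have posterior weights
$$G(x)=\binom U{x-A}x!\,(N-x)!,\qquad A\le x\le A+U .$$
The later digits will tilt these weights. Write $\Delta\varphi(x)=\varphi(x+1)-\varphi(x)$.

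**Lemma 5.1.** Fix $p,\rho\in(0,1)$ and $\delta>0$. Let $N\to\infty$ with

$$(A,B,U)/N\to\big((1-\rho)p,\ (1-\rho)(1-p),\ \rho\big),\tag{5.2}$$

and let $x$ have weights $G(x)e^{\varphi(x)}$, where $\varphi$ may depend on $N$. There are $\eta,\kappa>0$, depending only on $p,\rho,\delta$, such that the following hold for large $N$.

(a) If $\Delta\varphi\le-\delta$ throughout $|x/N-p|\le\delta$, or $\Delta\varphi\ge\delta$ throughout this range, then $P[\,|x/N-p|\le\eta\,]\le e^{-\kappa N}$.

(b) If $p<1/2$, $\varphi(x)=\varphi(N-x)$, and $\Delta\varphi(x)\le-\delta(N-1-2x)/N$ for $x<N/2$, then $P[x/N\ge p-\eta]\le e^{-\kappa N}$.

*Proof:* The ratio
$$\frac{G(x+1)}{G(x)}=\Big(1-\frac B{N-x}\Big)\Big/\Big(1-\frac A{x+1}\Big)$$
decreases in $x$. As a function of $x/N$ it converges, uniformly near $p$, to a continuous, strictly decreasing function which equals 1 at $p$.

(a) Take $\eta<\delta/2$ so small that the logarithm of this ratio is eventually at most $\delta/2$ in absolute value on $|x/N-p|\le2\eta$. Across this window the weights fall by a factor $e^{-\delta/2}$ or less at each step, in one direction or the other. So those in the middle half are exponentially small compared with the weight at one end.

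(b) Fix $p_1\in(p,1/2)$. For small $\eta$, the weights fall at a fixed geometric rate from $(p-2\eta)N$ to $p_1N$, and they are nonincreasing from there to $N/2$. So the range $(p-\eta)N\le x\le N/2$ has exponentially small probability.

For $x>N/2$, compare $x$ with $N-x$. Their weights differ only in the binomial coefficient, and $x-A$ is farther from $U/2$ than $N-x-A$ is, by the amount $k=\min\{2x-N,B-A\}$. So the weight of $x$ is at most $e^{-k^2/(U+1)}$ times that of $N-x$. If $x\ge(1-p)N$, this factor is exponentially small. Otherwise $N-x$ lies in the range already treated. □

We now build a continuous $\xi$ in infinitely many steps, each of which misleads the posterior at one sample size. The use of widely separated sample sizes is in the spirit of Freedman (1965).

Suppose $\xi$ has been defined to depth $M$ and gives mass $1/J$ to each of $J$ words. (At the start, $J=1$.) One step consists of the following choices.

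1. Choose a path through each of the $J$ words, called its *spine*.
2. Choose $n$ so large that $\log n$ exceeds $J$ and all the constants below which depend only on $u$, $M$, and the spines.
3. Choose $n^3$ *exit levels* $e\ge M$.

For each spine and each exit level $e$, take the word which follows the spine for $e$ digits and then differs from it. Extend these $Jn^3$ words by zeros to a common length $M'$ and give them equal mass. Repeating the step defines a continuous $\xi$. In arguments using this construction, $n$ tends to infinity through the values chosen at the successive steps.

Take a sample of size $n$ from $\lambda_{p,\xi}$, where $0<p<1$. It splits into $J$ groups, one for each spine. With probability at least $1-1/n$, no two members of a group have the same exit. List each group in decreasing order of exit level. Its *leaders* form the shortest initial part of the list which contains both a visible 0 and a visible 1. The expected number of leaders in a group is bounded, so with probability tending to 1 there are at most $\sqrt n$ in all.

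We always condition on the completed labels of the leaders and count them as visible. With probability tending to 1, every group then has size $N\sim n/J$ and satisfies (5.2), uniformly over the groups and over the labels given to the leaders.

Let $e_i$ be the exit level of observation $i$. Let $t_i$ be the number of earlier members of its group with the same completed label. Notice that $t_i\ge1$ unless $i$ is a leader, and that the conditioning fixes $t_i$ for the leaders.

**Lemma 5.2.** If the exits in each group are distinct and $d\ge M'$, then, uniformly in $\sigma$ and $d$,

$$W(\sigma)=\frac{e^{O(\log^2n)}}{n!}\prod_{\text{groups}}\Bigg\{x!\,(N-x)!\prod_i\Bigg(\frac{\gamma^{\sigma_i}(Z_i)}{\beta^{\sigma_i}_{e_i}+t_i}\prod_{m=M}^{e_i-1}h^{\sigma_i}_m(t_i)\Bigg)\Bigg\}.\tag{5.3}$$

Here $x$ is the number of ones in the group, and $\alpha,\beta,h$ refer to its spine. The number $\gamma^c(Z_i)$ is $\beta^c_{e_i}-\alpha^c_{e_i}$ times the prior predictive probability of digits $e_i+2,\dots,d$ of $Z_i$, given the label $c$ and the earlier digits.

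*Proof:* For fixed $a>0$, we have $a^{(j)}=j!\,e^{O(\log(j+2))}$. So the factors of (2.1) with $|w|\le M$ telescope to the factorials shown, with the stated error. For the other urns, generate each group in the order of its list. When observation $i$ is generated, its $t_i$ predecessors with the same label have followed the spine at every level up to and including $e_i$. It follows them at levels $M,\dots,e_i-1$, draws the other color at level $e_i$, and meets only unused urns afterwards. □

Call a word *quiet* if every path through it satisfies $\sup_m\beta^c_m<\infty$ and $\sum_m(\beta^c_m-\alpha^c_m)<\infty$ for both labels $c$.

**Lemma 5.3.** Start the construction at a quiet word, and use any spines and exit levels. Then, for any finite depths $d\ge M'$,
$$S/n=(1-\rho)p+\rho\int\frac{\gamma^1}{\gamma^0+\gamma^1}\,d\xi+o_P(1).$$
The integral may depend on $n$ and $d$, but it does not depend on $p$.

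*Proof:* For $t\ge1$ we have $0\le-\log h^c_m(t)\le(\beta^c_m-\alpha^c_m)/t$. So the factor in (5.3) belonging to an observation other than a leader is
$$\frac{\gamma^{\sigma_i}(Z_i)}{t_i}\,e^{O((\log n)/t_i)} .$$
Within a group, the $t_i$ run through consecutive integers, ending at $x-1$ for label 1 and at $N-x-1$ for label 0. Their product cancels the factorials, apart from the factor $x(N-x)$ and a factor fixed by the conditioning.

Hence, up to a factor $e^{O(\log^3n)}$ in the probabilities, the remaining hidden labels are independent with odds $\gamma^1(Z_i):\gamma^0(Z_i)$. For independent labels, Hoeffding's inequality bounds the probability of a deviation of $\epsilon n$ in their sum by $2e^{-2\epsilon^2n}$, which absorbs this factor. Now apply Chebyshev's inequality to the averages over the data. □

## 6. Every tree is inconsistent

Call $u$ a *level tree* if $u(w)=(a_m,a_m)$ whenever $|w|=m+1$, for some positive numbers $a_0,a_1,\dots$. The urn at the root is arbitrary. Put $\omega_m=a_m/(1+a_m)^2$.

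**Theorem 6.1.** For every level tree there is a continuous $\xi$ such that, for all $\rho\in(0,1)$ and all $p\in(0,1)$ other than $1/2$, the exact posterior fails to learn $p$ under $\lambda_{p,\xi}$. If $\sum\omega_m=\infty$ and $p<1/2$, then along a subsequence the posterior of $T$ concentrates, in probability, at $(1-\rho)p$.

The last assertion describes the largest possible downward error: practically every hidden label is taken to be 0.

*Proof:* By symmetry, assume $p<1/2$. For a level tree $\gamma^0=\gamma^1$, and when the exits are distinct the weights at depth $M'$ give the exact posterior of $\sigma$. If $\sum a_m<\infty$, the empty word is quiet and Lemma 5.3 gives $S/n\to(1-\rho)p+\rho/2\ne p$.

So suppose $\sum a_m=\infty$. Here $h_m(t)=(a_m+t)/(2a_m+t)$ for all spines and both labels. At each step we choose a number $M_1>M$ and use only exit levels $e\ge M_1$. In each group, the factors of (5.3) with $M\le m<M_1$ multiply to $e^{\varphi(x)}$, where
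$$\varphi(x)=\sum_{M\le m<M_1}\Big(\sum_{t=0}^{x-1}\log h_m(t)+\sum_{t=0}^{N-x-1}\log h_m(t)\Big).$$
Thus $\varphi(x)=\varphi(N-x)$. By (5.1), for $x<N/2$,

$$\Delta\varphi(x)\le-(N-1-2x)\sum_{M\le m<M_1}\frac{a_m}{(a_m+N)(2a_m+N)} .\tag{6.1}$$

Consider what is left of the factor belonging to an observation $i$ which is not a leader. As $t_i$ ranges over $[1,n]$, its logarithm varies by at most

$$\sum_{m=M_1}^{e_i-1}\min\{n\omega_m,\log2\}+\log\Big(1+\frac n{2a_{e_i}+1}\Big).\tag{6.2}$$

*Case 1: $\sum\omega_m=\infty$.* Choose $M_1$ with $\sum_{M\le m<M_1}\omega_m\ge n^7$, and use the exit levels $M_1,\dots,M_1+n^3-1$. The sum of (6.2) over all $i$ is at most $2n^4$. The sum in (6.1) is at least $n^5/2$, since $(a+N)(2a+N)\le2n^2(1+a)^2$.

In every group $B>A$, so any possible value $x>A$ lies between $A+1$ and $N-A-1$. For such $x$,
$$\varphi(x)\le\varphi(A+1)\le\varphi(A)-n^5/2 .$$
There are at most $2^n$ completions. So the one with $x=A$ in every group has conditional probability tending to 1, and $S/n\to(1-\rho)p$.

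*Case 2: $\sum\omega_m<\infty$.* Since $\sum a_m=\infty$, the $a_m$ are unbounded. Choose $m^*\ge M$ with $a_{m^*}$ so large that $n=J\lceil a_{m^*}\rceil$ is an admissible sample size. Choose $M_1>m^*$ with $\sum_{m\ge M_1}\omega_m\le n^{-2}$, and use exit levels at which $a_e\ge n^2$. The sum of (6.2) over all $i$ is now at most 2.

Thus, up to a factor $e^{O(\log^2n)}$, the group totals are independent with weights $G(x)e^{\varphi(x)}$. Since $N/a_{m^*}\to1$, the term $m=m^*$ in (6.1) is eventually at least $1/(7N)$. So Lemma 5.1(b) applies with $\delta=1/7$. Because $N\ge n/(2\log n)$, its exponential bound absorbs both the error factor and a sum over the groups. Hence $S/n\le p-\eta$ with probability tending to 1. □

For an arbitrary tree the exact posterior need not be defined at all data, so the next theorem covers finite depths as well.

**Theorem 6.2.** For every tree $u$ there are a distribution $\xi$ and integers $D_n\to\infty$ with the following property. Let $0<\rho<1$ and $d_n\ge D_n$, where $d_n=\infty$ is allowed if the exact posterior exists almost surely. Then there is at most one $p\in(0,1)$ which $\Pi_{n,d_n}$ learns under $\lambda_{p,\xi}$.

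*Proof:* If two values of $p$ were learned with some $d_n$ infinite, both would be learned with sufficiently large finite depths. So assume the $d_n$ are finite. For a path $z$ and a positive integer $n$, put
$$\Psi_z(n)=\sum_{c=0}^1\sum_{m=0}^\infty\frac{n(\beta^c_m-\alpha^c_m)}{(\alpha^c_m+n)(\beta^c_m+n)} .$$

Suppose first that, for some $z$ and some $b>0$, we have $\Psi_z(n)>b$ for infinitely many $n$. Restrict attention to these $n$, and choose $D_n$ so that the terms with $m<D_n$ already add up to at least $b$. Let $\xi$ be the point mass at $z$. The sample is then a single group. Up to a factor $e^{O(\log n)}$ from the root, $S$ has weights $G(x)e^{\varphi(x)}$ with
$$\Delta\varphi(x)=\sum_{m<d_n}\big(\log h^1_m(x)-\log h^0_m(n-1-x)\big).$$
This function depends neither on the data nor on $p$. By (5.1),
$$\Delta\varphi(x')-\Delta\varphi(x)\ge b(x'-x)/n,\qquad x<x' .$$

Let $p<p'$ and put $x_0=\lfloor n(p+p')/2\rfloor$. If $\Delta\varphi(x_0)\le0$ infinitely often, then for these $n$ and a fixed small $\delta$ we have $\Delta\varphi\le-\delta$ on $|x/n-p|\le\delta$. By Lemma 5.1(a), $p$ is not learned. Otherwise $\Delta\varphi\ge\delta$ on $|x/n-p'|\le\delta$ infinitely often, and $p'$ is not learned.

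Suppose now that $\Psi_z(n)\to0$ for every $z$. We claim that there is a word $v$ such that the urns $u(cw)$ have bounded totals as $w$ ranges over the extensions of $v$ and $c$ over both labels. If not, we could lead a path $z$ through a sequence of urns with totals $\beta\to\infty$, leaving each by a color with $\alpha\le\beta/2$. Such an urn contributes at least $\beta/(6n)$ to $\Psi_z(n)$ at $n=\lceil\beta\rceil$, which is a contradiction.

For a path through $v$, the bound on the totals and the finiteness of $\Psi_z(n)$ for some $n$ give $\sum_m(\beta^c_m-\alpha^c_m)<\infty$. So $v$ is quiet. Use Lemma 5.3, with $D_n\ge M'$ at each step. If $p$ is learned, the integrals in that lemma converge to $p$. They do not depend on $p$, so this happens for at most one value. □

## 7. A tree with staggered urns

Case 2 of Theorem 6.1 uses many urns whose sizes become comparable with their numbers of draws at the same time. A tree can prevent this by giving very different sizes to the urns at a single level.

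List the words in order of length as $w_1=\emptyset,w_2,w_3,\dots$. Define the *staggered tree* by
$$u(\emptyset)=(1,1),\qquad u(0w_j)=u(1w_j)=(b_j,b_j),\qquad b_j=2^{16^j}.$$

**Theorem 7.1.** For every $\rho\in(0,1)$, the exact posterior of the staggered tree is consistent at every continuous $\lambda$.

*Proof:* For large $n$, let $j$ be the least index with $n<b_j^4$. Then $b_{j-1}\le n^{1/4}$, $b_{j+1}>n^4$, and $j\to\infty$ with $j=O(\log\log n)$. We sort the factors of (2.1).

For $i>j$, the urn at $cw_i$ contributes $2^{-N(cw_i)}e^{O(n^2/b_i)}$. The sum $N(0w_i)+N(1w_i)$ does not depend on $\sigma$. So all these urns together contribute a constant times $e^{o(1)}$.

For the root and for $i<j$, use the inequality $1\le b^{(k)}/k!\le(n+1)^b$, valid for positive integers $b$ and $k\le n$. These urns contribute
$$\frac{e^{o(\sqrt n)}}{n!}\prod_vx_v!\,(N_v-x_v)! .$$
Here $v$ runs over the $j$ words which are not among $w_1,\dots,w_{j-1}$ but whose parents are. Their cylinders form a partition. The number of $Z_i$ in $[v]$ is $N_v$, and $x_v$ of these have completed label 1.

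One of the words $v$ is $w_j$. The two remaining urns, at $0w_j$ and $1w_j$, involve only the labels in that group. So, up to a factor $e^{o(\sqrt n)}$, the groups are independent and $x_v$ has weights $G$ for $v\ne w_j$. Under the weights $G$, the variable $x_v-A$ is binomial $(U,Y)$, where $Y$ is beta with parameters $A+1,B+1$.

The groups with $N_v<n^{3/4}$ contain $o(n)$ observations. The group $w_j$ contains $o_P(n)$, because $\lambda$ is continuous and $|w_j|\to\infty$. Consider the other groups. Since labels are hidden at random, with probability tending to 1 each of them has $A+B$ and $U$ of order $N_v$, and has $A/(A+B)$ within $\epsilon$ of its true proportion of ones.

By the exponential bounds for beta and binomial tails, the weights $G$ give probability at most $\exp(-\kappa n^{3/4})$ to the event $|x_v/N_v-A/(A+B)|>\epsilon$, for some $\kappa>0$. This absorbs the factor $e^{o(\sqrt n)}$ and a sum over the groups. Hence, if $x_v^*$ is the true number of ones in the group $v$,
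$$\sum_v|x_v-x_v^*|=o_P(n).$$

Every $v$ has length at least $|w_j|$. So on each fixed cylinder the completed sample and the true sample have frequencies which differ by $o_P(1)$. The law of large numbers and Lemma 2.1 finish the proof. □

Thus continuity of $\xi$ cannot be added to Theorem 6.2. Also, Theorem 6.1 does not extend to all trees with symmetric urns, even when the two labels are treated alike.

## 8. Remarks

For level trees with rapidly growing urns, the distribution in Theorem 6.1 has to be irregular. If $\sum a_m^{-1/2}<\infty$, every density of finite entropy belongs to the Kullback–Leibler support of the prior (see Ghosal, Ghosh, and Ramamoorthi (1999)). Hiding labels does not increase Kullback–Leibler divergence, and the complete records supply tests for weak neighborhoods. So the theorem of Schwartz (1965) gives consistency at these densities. What such trees lose is consistency at *every* distribution. The reference tree fails already at a density with two steps.

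We have not determined $\rho_c$, or whether the reference tree fails at every two-step density with $0<p<1/2$. The constants $3/5$ and $1/2$ enter only through Lemmas 3.1 and 3.2, so sharper estimates for the recursion (3.3) would narrow the interval in Theorem 4.2.
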